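# When a Weakly Informative Prior Improves on a Flat Prior in the Normal Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weakly informative prior is meant to lie between a base prior, which expresses what is known, and a flat prior. We ask whether it keeps part of the accuracy that the base prior would deliver. The setting is the normal linear model with known variance, and accuracy is the prediction risk of the posterior mean, averaged over the base prior. Weak informativity in the sense of Evans and Jang does not by itself bound this risk. We prove that if both priors have convex level sets, and the large-sample form of their criterion survives every restriction of the parameter space, then the posterior mean is strictly better than least squares. If the base prior is log-concave and is raised to a power $\alpha\in(0,1)$, then at least the fraction $\alpha$ of the optimal improvement is kept. The worst-case fraction is asymptotic to $\alpha$ as $\alpha\to0$. Both guarantees hold for every dimension, sample size and full-rank design.

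## 1. Introduction

Suppose that a proper prior $\Pi_1$ describes what is known about a parameter $\theta$, and that, out of caution, the analysis is carried out with a weaker prior $\Pi_2$. This practice was advocated by Gelman (2006) and Gelman et al. (2008). The reason for stopping short of a flat prior is the expectation that $\Pi_2$ keeps some of the benefit of $\Pi_1$. Is this expectation correct, and how much of the benefit is kept?

Evans and Jang (2011b) gave a definition of weak informativity, with the aim of identifying priors that are conservative replacements for $\Pi_1$. Their definition asks that $\Pi_2$ come into conflict with the data no more often than $\Pi_1$ does. It makes no statement about the accuracy of the resulting inferences. This paper supplies such statements.

We first fix notation and recall the definition. Let $y\sim N_n(X\theta,\sigma^2I)$, where $X$ has full column rank $k$ and $\sigma^2$ is known. The least squares estimator $T$ is minimal sufficient, and
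$$T\sim N_k(\theta,\Lambda^{-1}),\qquad \Lambda=X'X/\sigma^2 .$$
A statement made for every positive definite $\Lambda$ therefore covers all sample sizes and designs. Apart from the flat prior, every prior $\Pi_i$ is proper and has a Lebesgue density $\pi_i$ on $R^k$. Let $M_i$ be the prior predictive distribution of $T$, with density $m_i$. The check for prior-data conflict of Evans and Moshonov (2006) uses the $P$-value
$$P_i(t_0)=M_i\bigl(m_i(T)\le m_i(t_0)\bigr).$$
The prior $\Pi_2$ is *uniformly weakly informative* relative to $\Pi_1$, for a given $\Lambda$, when
$$M_1(P_2(T)\le\gamma)\le\gamma\quad\text{for all }\gamma\in[0,1].\tag{1}$$
Under regularity conditions, $P_2$ converges with increasing data to the corresponding tail probability of the prior (Evans and Jang, 2011a). The large-sample form of (1) is
$$\Pi_1(\pi_2\le c)\le\Pi_2(\pi_2\le c)\quad\text{for all }c\ge0,\tag{2}$$
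and we take (2) as the meaning of *asymptotically uniformly weakly informative*.

We call a nonnegative function $f$ *unimodal* when all the sets $\{f>c\}$ are convex. Log-concave densities and multivariate $t$ densities are unimodal. No symmetry, smoothness or independence is assumed in the theorems below.

In Section 2 we define the gain of a prior over the flat prior, and we strengthen (2) by requiring it on every subset of the parameter space. Section 3 contains the main results. For unimodal priors the strengthened condition forces a positive gain (Theorem 1). For a power of a log-concave prior we bound the share of the optimal gain that is kept (Theorem 2), and show that the bound is close to best possible (Theorem 3). Section 4 gives applications. Section 5 treats (1) and (2) without the strengthening. For log-concave $\Pi_2$ they bound the risk by three times and twice that of least squares, and for unimodal $\Pi_2$ they give no bound.

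## 2. Comparing Priors by Their Risks

For an estimator $\delta$ put
$$R(\theta,\delta)=E_\theta\bigl[(\delta(T)-\theta)'\Lambda(\delta(T)-\theta)\bigr],\qquad r(\Pi_1,\delta)=\int R(\theta,\delta)\,\Pi_1(d\theta).$$
The loss is $|X\delta-X\theta|^2/\sigma^2$, the standardized error in the fitted values. The flat prior has posterior mean $T$, whose risk is $k$. Writing $\delta_i$ for the posterior mean under $\Pi_i$, we define the *gain* of $\Pi_i$ by
$$\mathcal G_\Lambda(\Pi_i)=k-r(\Pi_1,\delta_i).\tag{3}$$
As in (1), the average is always taken under the base prior. The largest gain available to any estimator is $\mathcal G_\Lambda(\Pi_1)>0$. One minus the ratio $\mathcal G_\Lambda(\Pi_2)/\mathcal G_\Lambda(\Pi_1)$ is the relative savings loss of Efron and Morris (1971).

Several lines of work bear on (3). Hodges and Lehmann (1952), Efron and Morris (1971) and Berger (1980) construct procedures that give up some Bayes risk in return for protection against a wrong prior. Samaniego and Reneau (1994) determine when a linear Bayes estimator beats the usual estimator under a different true prior. Verdú (2010) expresses the excess risk of a wrong prior, integrated over all noise levels, as a relative entropy. Ma, Baron and Beirami (2015) and Barbier et al. (2021) study mismatched estimation in limits of large random designs.

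The closest result to ours is that of Hartigan (2004). He proved that the uniform prior on a convex set gives risk at most $k$ at every point of the set. We know of no earlier guarantee on (3) for general unimodal or log-concave base priors. Later work on weak informativity, such as Nott et al. (2020) and Chakraborty, Nott and Evans (2023), develops other conflict checks and their computation.

Condition (2) only involves totals over level sets. It allows $\Pi_2$ to discriminate more strongly than $\Pi_1$ between some parameter values, provided it compensates elsewhere. To exclude this, we ask that $\Pi_2$ remain weakly informative on learning that $\theta$ lies in any given set.

**Definition 1.** The prior $\Pi_2$ is *hereditarily weakly informative* relative to $\Pi_1$ if
$$\Pi_1(\pi_2\le c\mid A)\le\Pi_2(\pi_2\le c\mid A)$$
for all $c\ge0$ and all Borel sets $A$ with $\Pi_1(A)\Pi_2(A)>0$.

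The following equivalent form is easier to check. It is proved in the Appendix, as are all the theorems.

**Lemma 1.** *The prior $\Pi_2$ is hereditarily weakly informative relative to $\Pi_1$ if and only if $\Pi_1\ll\Pi_2$ and the ratio $h=\pi_1/\pi_2$ satisfies*
$$\pi_2(\theta)>\pi_2(\theta')\ \Longrightarrow\ h(\theta)\ge h(\theta')\tag{4}$$
*for $\Pi_2\times\Pi_2$-almost all $(\theta,\theta')$.*

So whenever $\Pi_2$ favors one value over another, $\Pi_1$ must favor it by odds at least as large. In particular, (4) holds when
$$\pi_2=\psi(\pi_1),\qquad \psi(0)=0,\quad \psi(u)\text{ nondecreasing},\quad \psi(u)/u\text{ nonincreasing}.\tag{5}$$
On the support of $\pi_1$, (5) says that all prior odds under $\Pi_2$ lie between those of the flat prior and those of the base prior. Examples are the normalized versions of $\min(\pi_1,c)$ and, when it is integrable, of $\pi_1^\alpha$ with $0<\alpha<1$.

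## 3. Deriving Risk Guarantees

### 3.1 Comparing a Weakly Informative Prior with the Flat Prior

**Theorem 1.** *Suppose that $\pi_1$ and $\pi_2$ are unimodal and that $\Pi_2$ is hereditarily weakly informative relative to $\Pi_1$. Then $\mathcal G_\Lambda(\Pi_2)>0$ for every $\Lambda$. In particular, this holds whenever $\pi_1$ is unimodal and $\pi_2$ has the form (5).*

Thus the odds of a unimodal prior can be moved toward those of the flat prior in any way at all, and the resulting proper prior still beats least squares. Hartigan's bound for bounded convex sets follows by taking $\Pi_2$ uniform and letting $\Pi_1$ be uniform on a shrinking ball.

The difficulty in the general case is that $R(\theta,\delta_2)$ may exceed $k$ on much of the support of $\Pi_1$, so there is no pointwise inequality to average. The proof shows that on each level set of $\pi_2$ the excess is outweighed by savings elsewhere in the same set.

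Unimodality cannot be dropped.

**Example 1.** Let $k=\Lambda=1$ and $b>1$. Take $\pi_1\propto 1_{[0,1]}+\epsilon^{-1}1_{[b,b+\epsilon]}$ and $\pi_2\propto\pi_1^\alpha$ with $0<\alpha<1$. The second interval has probability $1/2$ under $\Pi_1$ and at most $\epsilon^{1-\alpha}$ under $\Pi_2$. As $\epsilon\to0$, $\delta_2$ converges locally uniformly to an estimator with values in $[0,1]$. By Fatou's lemma, $\liminf r(\Pi_1,\delta_2)\ge(b-1)^2/2$, which can be made arbitrarily large.

Section 5 shows that heredity cannot be replaced by (1) or (2). It is not a necessary condition, however. For normal priors with common mean $\mu_0$ and covariances $\Sigma_2\ge\Sigma_1$, the risk $R(\theta,\delta_2)$ is a constant plus a nonnegative quadratic form in $\theta-\mu_0$. Hence $r(\Pi_1,\delta_2)\le r(\Pi_2,\delta_2)<k$, whether or not (4) holds.

### 3.2 Comparing a Power of a Prior with the Base Prior

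Now let $\pi_2\propto\pi_1^\alpha$, so that all prior log odds are multiplied by $\alpha$. When $\pi_1$ is log-concave this prior is proper. Put
$$e(\alpha)=1-(1-\sqrt\alpha)^2\bigl(\sqrt\alpha+\sqrt{1+\alpha}\bigr)^2 .$$

**Theorem 2.** *Suppose that $\pi_1$ is log-concave and $\pi_2\propto\pi_1^\alpha$ with $0<\alpha<1$. Then, for every $\Lambda$,*
$$\frac{\mathcal G_\Lambda(\Pi_2)}{\mathcal G_\Lambda(\Pi_1)}\ \ge\ e(\alpha)\ \ge\ \max\Bigl\{\alpha,\ 1-\frac{3+2\sqrt2}{4}(1-\alpha)^2\Bigr\}.\tag{6}$$
*Further, at every $\theta$ with $\pi_1(\theta)>0$,*
$$R(\theta,\delta_2)\le k+\alpha\log\frac{\sup\pi_1}{\pi_1(\theta)}.\tag{7}$$

In particular,
$$r(\Pi_1,\delta_2)\le\alpha\,r(\Pi_1,\delta_1)+(1-\alpha)\,k .$$
A prior that keeps the fraction $\alpha$ of the log odds keeps at least the fraction $\alpha$ of the benefit. Inequality (7) describes the other side of the compromise. If the true value lies in the tails of the base prior, the bound on the excess risk is scaled by the same $\alpha$.

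Let $e_*(\alpha)$ be the infimum of the ratio in (6) over all $k$, all $\Lambda$ and all log-concave $\pi_1$.

**Theorem 3.** *For $0<\alpha<1$,*
$$e(\alpha)\le e_*(\alpha)\le\min\Bigl\{\alpha(2-\alpha),\ \frac{\alpha}{\alpha+(1-\sqrt\alpha)^2}\Bigr\}.\tag{8}$$
*Consequently $e_*(\alpha)/\alpha\to1$ as $\alpha\to0$, and $1\le(1-e_*(\alpha))/(1-\alpha)^2<1.46$ for all $\alpha$.*

The first upper bound comes from normal priors, and the second from a construction in high dimension. For small $\alpha$, the worst log-concave priors keep about half as much as the worst normal priors. Table 1 shows that the bounds are close.

*Table 1. The bounds (8), rounded outward.*

| $\alpha$ | 0.01 | 0.10 | 0.25 | 0.50 | 0.75 |
|---|---|---|---|---|---|
| Lower | 0.0109 | 0.128 | 0.345 | 0.679 | 0.914 |
| Upper | 0.0122 | 0.177 | 0.438 | 0.750 | 0.938 |

Unimodality makes the gain positive, but it does not secure a fixed share of the optimal gain.

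**Example 2.** Let $k=\Lambda=1$, $\Pi_1=\frac12U[-\epsilon,\epsilon]+\frac12U[-L,L]$ and $\pi_2\propto\pi_1^\alpha$. Let $\epsilon\to0$ and then $L\to\infty$. In the first limit $\delta_2$ becomes the posterior mean for $U[-L,L]$, and the difference between that estimator and $t$ vanishes as $L-|t|\to\infty$. By Fatou's lemma and Theorem 1, $\mathcal G_1(\Pi_2)\to0$. On the other hand, the estimator $T1\{|T|>L^{1/4}\}$ has limiting risk $0$ on the first component and at most $1+O(L^{-1/4})$ on the second. So $\liminf\mathcal G_1(\Pi_1)\ge1/2$.

## 4. Applications

### 4.1 Weakly Informative $t$ Priors and Mixture Priors

Let $t_k(\mu_0,\Sigma,\lambda)$ be the $t$ distribution with location $\mu_0$, scale matrix $\Sigma$ and $\lambda$ degrees of freedom, where $\lambda=\infty$ gives the normal. Take $\Pi_1=t_k(\mu_0,\Sigma,\lambda_1)$ and $\Pi_2=t_k(\mu_0,c\Sigma,\lambda_2)$. Both densities decrease in $q=(\theta-\mu_0)'\Sigma^{-1}(\theta-\mu_0)$, and (4) becomes
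$$\frac{\lambda_2+k}{c\lambda_2+q}\le\frac{\lambda_1+k}{\lambda_1+q}\quad\text{for all }q\ge0 .$$
So $\Pi_2$ is hereditarily weakly informative exactly when
$$\lambda_2\le\lambda_1\quad\text{and}\quad c\ge\frac{1+k/\lambda_2}{1+k/\lambda_1}.$$
By Theorem 1 it then improves on least squares for every design. For a Cauchy prior replacing a univariate normal prior this requires $c\ge2$, whereas Evans and Jang (2011b) show that (2) requires $c\ge2/\pi$.

The mixture $(1-p)N_k(\mu_0,\Sigma)+pN_k(\mu_0,c\Sigma)$ satisfies (4) relative to $N_k(\mu_0,\Sigma)$ for all $p\in[0,1]$ and $c\ge1$. Theorem 1 applies to it as well.

### 4.2 Weakly Informative Laplace Priors and Power Priors

Let $\pi_1\propto e^{-\|\theta\|}$ for a norm $\|\cdot\|$. This includes independent Laplace priors and their grouped versions. Taking the power $\alpha$ multiplies the scale by $1/\alpha$. The sets $\{m_2>c\}$ are symmetric and convex, so the inequality of Anderson (1955) gives (1) for every design.

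Under $\Pi_1$ the variable $2\|\theta\|$ is chi-squared with $2k$ degrees of freedom. Write $G_{2k}$ for its distribution function. In the large-sample form of the check, the probability of a conflict at level $\gamma$ falls from $\gamma$ to $(1-p)\gamma$ when
$$\alpha=G_{2k}^{-1}(1-\gamma)\big/G_{2k}^{-1}(1-\gamma+p\gamma).$$
Theorem 2 bounds the cost of this reduction. For $k=1$ and $\gamma=0.05$, removing half of the conflicts gives $\alpha\approx0.812$ and keeps at least 95% of the optimal gain. Removing 95% of them gives $\alpha=1/2$ and keeps at least 67%. These bounds on the gain hold at every sample size.

Theorem 2 also covers the power prior of Ibrahim and Chen (2000), when the initial prior is flat and the historical likelihood is log-concave and integrable. It bounds the accuracy lost by discounting historical data that were in fact fully relevant.

### 4.3 Predictive Densities

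Suppose that we wish to predict an independent $T^*\sim N_k(\theta,(c\Lambda)^{-1})$ under Kullback–Leibler loss. Brown, George and Xu (2008) proved that, at each $\theta$, the risk of the flat-prior predictive density minus that of the $\Pi_i$ predictive density equals
$$\frac12\int_1^{1+c}\{k-R_{s\Lambda}(\theta,\delta_i)\}\,\frac{ds}{s}.$$
Here the risk and the posterior mean are both computed with $s\Lambda$ in place of $\Lambda$. Averaging over $\Pi_1$ gives $\frac12\int_1^{1+c}\mathcal G_{s\Lambda}(\Pi_i)\,ds/s$. Since Theorem 1 and (6) hold for every $\Lambda$, they hold under the same assumptions for the predictive gain.

## 5. Bounds Based Upon Conflict Alone

Without heredity, a unimodal prior can satisfy the definition of Evans and Jang at every sample size and still do arbitrarily badly.

**Example 3.** Let $k=1$, $1<b<L$ and
$$\Pi_1=\tfrac12U[-1,1]+\tfrac12U[-b,b],\qquad \Pi_2=\tfrac12U[-1,1]+\tfrac12U[-L,L].$$
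Both $\pi_2$ and $m_2$ are symmetric and unimodal, $|\theta|$ is stochastically smaller under $\Pi_1$, and $P_\theta(|T|\ge s)$ increases with $|\theta|$. So (2) holds, and (1) holds for every $\Lambda$. Take $\Lambda=1$ and let $L\to\infty$. Then $\delta_2$ converges to an estimator with values in $[-1,1]$, and $\liminf r(\Pi_1,\delta_2)\ge(b-1)^3/(6b)$.

Log-concavity limits the damage.

**Theorem 4.** *Let $\pi_2$ be log-concave and let $\pi_1$ be any density.*

*(i) If (1) holds for a given $\Lambda$, then $r(\Pi_1,\delta_2)\le3k$ for that $\Lambda$.*

*(ii) If (2) holds, then $r(\Pi_1,\delta_2)\le2k$ for every $\Lambda$. No constant smaller than 2 works for all $k$, even if $\pi_1$ is also log-concave.*

We do not claim that the constant 3 is best possible. For pairs of log-concave priors, Theorems 1 and 4 show that passing from (2) to Definition 1 lowers the bound from $2k$ to $k$.

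## 6. Conclusions

In the normal linear model with known variance, the idea of a weakly informative prior as a compromise can be justified in terms of risk. Moving the odds of a unimodal base prior toward those of the flat prior always leaves an advantage over least squares. Multiplying the log odds of a log-concave base prior by $\alpha$ leaves at least the fraction $\alpha$ of the optimal advantage. Evans and Jang left open how to choose among the many priors that meet their definition, and these results give a reason to prefer unimodal ones that also satisfy (4).

The exact value of $e_*(\alpha)$ at a fixed $\alpha$ remains unknown. Our proofs use the normal likelihood and the particular quadratic loss of Section 2. They do not cover an unknown variance or logistic regression. Nor do they cover products of Cauchy priors, whose level sets are not convex.

## Appendix

**Proof of Lemma 1.** Taking $A=R^k$ and $c=0$ in Definition 1 gives $\Pi_1\ll\Pi_2$. Put $U=A\cap\{\pi_2>c\}$ and $L=A\cap\{\pi_2\le c\}$. The inequality in Definition 1 is equivalent to
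$$\Pi_1(L)\Pi_2(U)\le\Pi_2(L)\Pi_1(U).$$
This follows from (4) by integrating over $U\times L$. Conversely, if (4) fails, there are rationals $c,s$ such that $U=\{\pi_2>c,\ h<s\}$ and $L=\{0<\pi_2\le c,\ h>s\}$ both have positive $\Pi_2$ measure. The inequality then fails for $A=U\cup L$. ∎

All our hypotheses are preserved by the map $\theta\mapsto\Lambda^{1/2}\theta$. We therefore take $\Lambda=I$ unless stated otherwise. Let $\phi$ be the standard normal density on $R^k$. For $f\ge0$ with $0<\int f<\infty$, put
$$m_f=\phi*f,\qquad g_f=\nabla\log m_f,$$
and write $g_i=g_{\pi_i}$. The first lemma collects standard facts, going back to Brown (1971).

**Lemma A.1.** *(i) The density proportional to $\phi(t-\theta)f(\theta)$ has mean $t+g_f(t)$ and covariance $I+\nabla g_f(t)$. Also $\int|g_f|^2m_f\le k\int f$, and $|g_f(t)|\le C_f(1+|t|)$ for a constant $C_f$. If $f$ is log-concave, then $-I\le\nabla g_f\le0$.*

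*(ii) If $\delta(t)=t+g(t)$ and $\int|g|^2m_f<\infty$, then*
$$\int\{k-R(\theta,\delta)\}f(\theta)\,d\theta=\int(2g\cdot g_f-|g|^2)\,m_f .$$
*The same identity holds for each block of coordinates separately.*

*Proof.* The mean and covariance follow by differentiating under the integral. Jensen's inequality gives the integral bound, and it also gives $e^{|g_f(t)|^2/2}\le\phi(0)\int f/m_f(t)$. Since $m_f(t)\ge\phi(0)e^{-|t|^2}\int e^{-|\theta|^2}f(\theta)\,d\theta$, the growth bound follows. If $f$ is log-concave then so is $m_f$ (Prékopa, 1973), which gives $\nabla g_f\le0$. For (ii), expand $|T-\theta+g(T)|^2$ and condition on $T$. ∎

In particular, with norms and inner products in $L^2(M_1)$, if $\|g_2\|<\infty$ then
$$\mathcal G_I(\Pi_1)=\|g_1\|^2>0,\qquad \mathcal G_I(\Pi_2)=\|g_1\|^2-\|g_2-g_1\|^2.\tag{A.1}$$

Next, with $\Delta$ the Laplacian, define
$$H_f(t,z)=(z-t)\cdot\nabla m_f(t)-\Delta m_f(t).$$
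For the indicator of a convex set, the nonnegativity of $H_f$ is the inequality behind the theorem of Hartigan (2004). Part (i) below is that inequality integrated over level sets.

**Lemma A.2.** *(i) If $f$ is unimodal and attains its maximum at $z$, then $H_f(t,z)>0$ for all $t$.*

*(ii) If $f$ is log-concave and $f(z)>0$, then $H_f(t,z)\ge-m_f(t)\log(\sup f/f(z))$.*

*Proof.* Put
$$J(s)=\int\phi(t-\theta)\,f\Bigl(z+\frac{\theta-z}{s}\Bigr)d\theta=s^k\int\phi\bigl(t-z-s(\theta-z)\bigr)f(\theta)\,d\theta .$$
Differentiating the second expression gives
$$J'(1)=\int\{k-|t-\theta|^2+(t-z)\cdot(t-\theta)\}\phi(t-\theta)f(\theta)\,d\theta=H_f(t,z).$$

(i) Each nonempty set $C_u=\{f>u\}$ is convex and contains $z$. So $C_u^s=z+s(C_u-z)$ contains $C_u$ for $s\ge1$, and
$$J(s)-J(1)=\int_0^\infty\int_{C_u^s\setminus C_u}\phi(t-\theta)\,d\theta\,du .$$
For all small $u>0$ the set $C_u$ has finite positive volume, and hence is bounded. The set $C_u^s\setminus C_u$ has volume $(s^k-1)\operatorname{Vol}(C_u)$. Dividing by $s-1$ and applying Fatou's lemma gives $J'(1)>0$.

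(ii) For $s\ge1$,
$$f\bigl(z+(\theta-z)/s\bigr)\ge f(z)^{1-1/s}f(\theta)^{1/s}.\tag{A.2}$$
Hence $J(s)\ge J(1)(f(z)/\sup f)^{1-1/s}$, and we differentiate at $s=1$. ∎

The following lemma is the main step toward Theorem 1.

**Lemma A.3.** *Let $\pi_2$ be unimodal and $c>0$. Let $K\subset\{\pi_2\ge c\}$ be a convex set of positive volume that contains $\{\pi_2>c\}$ up to a null set. Then*
$$\int_K\{k-R(\theta,\delta_2)\}\,\pi_2(\theta)\,d\theta>0 .$$

*Proof.* The set $K$ has finite volume, so it is bounded. Put $f=\min(\pi_2,c)$, $m=m_f$ and $g=g_f$. Define the smooth functions
$$a=\frac{\phi*(\pi_2-c)_+}{m},\qquad b=\frac{\phi*(c1_K)}{m},\qquad \ell=\frac{\nabla a}{1+a}.$$
Then $0<b\le1$, and
$$m_2=(1+a)m,\qquad g_2=g+\ell,\qquad \phi*(\pi_21_K)=(a+b)m\le m_2 .$$
By Lemma A.1, the integral in the statement equals $\int Q$, where
$$\begin{aligned}Q&=2g_2\cdot\nabla\{(a+b)m\}-(a+b)m|g_2|^2\\&=m\bigl\{(a+b)|g|^2+2g\cdot\nabla(a+b)\bigr\}+2m\,\ell\cdot\nabla b+(2+a-b)m|\ell|^2\end{aligned}\tag{A.3}$$
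is integrable. We shall write $Q$ as a sum of nonnegative terms and a divergence.

Suppose first that $(\pi_2-c)_+$ is not null, so that $a>0$. By Lemma A.1(i), the points
$$z_1=t+g+\nabla a/a,\qquad z_2=t+g+\nabla b/b$$
are means of densities concentrated on $K$. They therefore lie in $K$. The unimodal functions $f$ and $c1_K$ attain their maxima at every point of $K$. By Lemma A.2(i), the following three functions of $t$ are positive:
$$\begin{aligned}H_1&=H_f(t,z_1)=(g+\nabla a/a)\cdot\nabla m-\Delta m,\\ H_2&=H_f(t,z_2)=(g+\nabla b/b)\cdot\nabla m-\Delta m,\\ H_3&=H_{c1_K}(t,z_1)=(g+\nabla a/a)\cdot\nabla(bm)-\Delta(bm).\end{aligned}$$
Using $\nabla m=mg$, we obtain
$$aH_1+bH_2+\operatorname{div}\{(a+b)\nabla m\}=m\bigl\{(a+b)|g|^2+2g\cdot\nabla(a+b)\bigr\}\tag{A.4}$$
and
$$H_3-bH_1=m\,\nabla a\cdot\nabla b/a-\operatorname{div}(m\nabla b).\tag{A.5}$$

It remains to handle the term $2m\,\ell\cdot\nabla b$ in (A.3), which has no fixed sign. Define
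$$\omega(a)=2\Bigl(1-\frac{\log(1+a)}{a}\Bigr).$$
Then $\omega'+\omega/a=2/(1+a)$. Since $\max(0,a-a^2/2)\le\log(1+a)\le a$, we also have $0\le\omega\le\min(a,2)$. Multiplying (A.5) by $\omega=\omega(a)$ gives
$$\omega(H_3-bH_1)+\operatorname{div}(\omega m\nabla b)=2m\,\ell\cdot\nabla b.\tag{A.6}$$
Put $F=(a+b)\nabla m+\omega m\nabla b$. Combining (A.3), (A.4) and (A.6),
$$Q=(a-b\omega)H_1+bH_2+\omega H_3+(2+a-b)m|\ell|^2+\operatorname{div}F .$$
Because $b\omega\le a$, it follows that $Q\ge bH_2+\operatorname{div}F$. If $(\pi_2-c)_+$ is null, then $a=0$, and the same relation holds with equality for $F=b\nabla m$.

The field $F$ is integrable. Indeed, $F=(a+b-\omega b)mg+\omega\nabla(bm)$, where $g$ grows at most linearly, and $am$ and $bm$ are normal convolutions of integrable functions with bounded support. Take a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ near $0$, and put $\chi_j(t)=\chi(t/j)$. Then
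$$\int\chi_jQ\ge\int\chi_jbH_2-\int\nabla\chi_j\cdot F .$$
The last integral is $O(1/j)$. Letting $j\to\infty$ gives $\int Q\ge\int bH_2>0$. ∎

**Proof of Theorem 1.** Put $B_s=\{\pi_2>0,\ h>s\}$. By Tonelli's theorem,
$$r(\Pi_1,\delta_2)=\int_0^\infty\int_{B_s}R(\theta,\delta_2)\,\Pi_2(d\theta)\,ds,\qquad k=\int_0^\infty k\,\Pi_2(B_s)\,ds .$$
So it suffices to show that $\int_{B_s}\{k-R(\theta,\delta_2)\}\Pi_2(d\theta)>0$ whenever $\Pi_2(B_s)>0$.

Let $c$ be the essential infimum of $\pi_2$ on $B_s$. For each $c'>c$ the set $B_s\cap\{\pi_2\le c'\}$ has positive measure, so (4) forces $\{\pi_2>c'\}\setminus B_s$ to be null. Thus, up to null sets,
$$\{\pi_2>c\}\subset B_s\subset\{\pi_2\ge c\}.$$
If $c=0$, then $\Pi_2(B_s)=1$, and the claim is $r(\Pi_2,\delta_2)<k$. This follows from Lemma A.1(ii).

If $c>0$, put $K=\{\pi_2\ge c\}\cap\{\pi_1>sc\}$, which is convex. Almost everywhere on $B_s$ we have $\pi_1=h\pi_2>sc$. Almost everywhere on $\{\pi_2\ge c\}\setminus B_s$ we have $\pi_2=c$ and $\pi_1\le sc$. So $K=B_s$ up to a null set, and Lemma A.3 applies.

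Finally, if $\pi_1$ is unimodal, then (5) implies both (4) and the unimodality of $\pi_2$. ∎

For Theorem 2 we use two published results. In both, $W$, $W_1$ and $W_2$ are smooth functions on $R^k$, and $e^{-W}$, $e^{-W_1}$ and $e^{-W_2}$ are probability densities.

**(F1)** If $\nabla^2W_1\le LI$ and $\nabla^2W_2\ge I$, then the optimal transport map from $e^{-W_1}$ to $e^{-W_2}$, which is the gradient of a convex function, is $\sqrt L$-Lipschitz. This is the contraction theorem of Caffarelli (2000); see Chewi and Pooladian (2023, Theorem 1).

**(F2)** If $\theta$ has density $e^{-W}$ with $\nabla^2W\ge I$, then there is a symmetric matrix field $\tau$ with $0\le\tau\le I$ such that
$$E[(\theta-E\theta)\cdot F(\theta)]=E\operatorname{tr}\{\tau(\theta)\nabla F(\theta)\}$$
for all smooth test fields $F$. This is Corollary 2.4 of Fathi (2019), which rests on Klartag (2014). Since $\tau$ is bounded, the identity extends to Lipschitz $F$ by truncation and smoothing.

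**Lemma A.4.** *Under the assumptions of Theorem 2, with $\rho=\sqrt\alpha$, we have at every $t$*
$$(g_2-g_1)\cdot(g_2-\alpha g_1)\le-(1-\rho)^2\operatorname{div}g_2.\tag{A.7}$$

With posterior modes in place of posterior means, the left side would be nonpositive, by the usual monotonicity argument for proximal maps. The lemma bounds the correction needed for means.

*Proof.* Write $\pi_1=e^{-V}$, where $V$ is convex, bounded below and, after a change on a null set, lower semicontinuous. By translation take $t=0$. Let $\theta$ and $\xi$ have densities proportional to $e^{-\alpha V}\phi$ and $e^{-V}\phi$. Put $\tilde\theta=\theta-E\theta$, $\tilde\xi=\xi-E\xi$ and $v=E|\tilde\theta|^2$. By Lemma A.1(i),
$$g_2=E\theta,\qquad g_1=E\xi,\qquad -\operatorname{div}g_2=k-v .$$

We may assume that $V$ is smooth with bounded Hessian. To see this, convolve the Moreau envelope $\inf_z\{V(z)+j|\cdot-z|^2/2\}$ with the $N_k(0,j^{-2}I)$ density. The resulting functions are smooth and convex, have Hessian at most $jI$, are bounded below by $\inf V$, and converge pointwise to $V$. The moments above then converge by dominated convergence.

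Couple the two variables by $\xi=S(\theta)$, where $S$ is the optimal transport map. Its inverse is the optimal map in the other direction, so by (F1) both $S$ and $S^{-1}$ are Lipschitz. Thus $A=\nabla S(\theta)$ exists almost surely and is symmetric positive definite, with $A$ and $A^{-1}$ bounded. Integrate by parts under the law of $\theta$ with the field $\theta-S(\theta)$, and under the law of $\xi$ with the field $S^{-1}(\xi)-\xi$. This gives
$$\begin{aligned}E[(\theta-\xi)\cdot(\alpha\nabla V(\theta)+\theta)]&=k-E\operatorname{tr}A,\\ E[(\theta-\xi)\cdot(\nabla V(\xi)+\xi)]&=E\operatorname{tr}A^{-1}-k .\end{aligned}$$
Subtract $\alpha$ times the second identity from the first, and use $(\theta-\xi)\cdot(\nabla V(\theta)-\nabla V(\xi))\ge0$. We obtain
$$E[(\theta-\xi)\cdot(\theta-\alpha\xi)]+E\operatorname{tr}N\le(1-\rho)^2k,\tag{A.8}$$
where $N=A+\alpha A^{-1}-2\rho I=(A-\rho I)^2A^{-1}\ge0$. With $w=E[\tilde\theta\cdot\tilde\xi]$, the first term of (A.8) equals
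$$(g_2-g_1)\cdot(g_2-\alpha g_1)+v-(1+\alpha)w+\alpha E|\tilde\xi|^2.\tag{A.9}$$

Let $\tau$ be given by (F2) for the law of $\theta$. Then $E\operatorname{tr}\tau=v$ and $E\operatorname{tr}(\tau A)=w$. Since $N\ge0$, $0\le\tau\le I$ and $A^{-1}\ge2I-A$,
$$E\operatorname{tr}N\ge E\operatorname{tr}(\tau N)\ge(1-\alpha)w+2(\alpha-\rho)v.\tag{A.10}$$
Substituting (A.9) and (A.10) into (A.8) gives
$$(g_2-g_1)\cdot(g_2-\alpha g_1)+(1-\rho)^2v+\alpha E|\tilde\theta-\tilde\xi|^2\le(1-\rho)^2k,$$
which implies (A.7). ∎

**Proof of Theorem 2.** By Lemma A.1(i), $g_1$ and $g_2$ are Lipschitz. The log-concave density $m_1$ has all moments. So integration by parts gives $-\int m_1\operatorname{div}g_2=\langle g_1,g_2\rangle$. Integrate (A.7) against $m_1$ and put $\eta=1-\rho+\alpha$. The result is
$$\|g_2\|^2-2\eta\langle g_1,g_2\rangle+\alpha\|g_1\|^2\le0 .$$
Equivalently,
$$\|g_2-\eta g_1\|^2\le(\eta^2-\alpha)\|g_1\|^2=(1-\rho)^2(1+\alpha)\|g_1\|^2 .$$
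Since $1-\eta=\rho(1-\rho)$, the triangle inequality gives
$$\|g_2-g_1\|\le(1-\rho)\bigl(\rho+\sqrt{1+\alpha}\bigr)\|g_1\| .$$
With (A.1), this is the first inequality of (6).

Since $\operatorname{arsinh}\rho\le\operatorname{artanh}\rho$, we have $(\rho+\sqrt{1+\rho^2})^2\le(1+\rho)/(1-\rho)$, and so $e(\alpha)\ge\alpha$. By convexity, $\sqrt{1+\rho^2}\le1+(\sqrt2-1)\rho$ on $[0,1]$. Hence $\rho+\sqrt{1+\rho^2}\le(1+\rho)(1+\sqrt2)/2$, which gives the remaining bound in (6).

For (7), let $\pi_2$ be any log-concave density. The identity of Stein (1981) gives $E_\theta[(T-\theta)\cdot g_2]=E_\theta\operatorname{div}g_2$. Also $\Delta m_2/m_2=|g_2|^2+\operatorname{div}g_2$. Therefore
$$R(\theta,\delta_2)-k=E_\theta\bigl[|g_2|^2+2\operatorname{div}g_2\bigr]=-E_\theta\frac{H_{\pi_2}(T,\theta)}{m_2(T)}.\tag{A.11}$$
By Lemma A.2(ii),
$$R(\theta,\delta_2)\le k+\log(\sup\pi_2/\pi_2(\theta)).\tag{A.12}$$
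This is (7) when $\pi_2\propto\pi_1^\alpha$. ∎

**Proof of Theorem 3.** The lower bound is Theorem 2. For $k=1$ and $\Pi_1=N(0,s)$, we have $g_2=\kappa g_1$ with $\kappa=\alpha(1+s)/(\alpha+s)$. By (A.1) the ratio of gains is $\kappa(2-\kappa)$, which tends to $\alpha(2-\alpha)$ as $s\to\infty$.

For the second upper bound, put $\rho=\sqrt\alpha$ and $q=1/\rho-1$. Fix $0<c<q^2$ and $\eta>0$ with $c<q(q-\eta)$. For an integer $j$, let $d=\lceil j^{3/2}\rceil$ and $B=\sqrt{cj}$. Write $\theta=(u,w)\in R^j\times R^d$, and define
$$\ell_1(w)=B|w|-d,\qquad \ell_2(u)=q\{|u|-(1+\eta)j\},\qquad V=|u|+\max(\ell_1,\ell_2).$$
The function $V$ is convex. Take $\pi_1\propto e^{-V}$ and $\Lambda=\operatorname{diag}(\epsilon I_j,I_d)$, and put $D=\{\ell_1\ge\ell_2\}$. We let $\epsilon\to0$ first and then $j\to\infty$. The base prior will concentrate on $D$, where it shrinks $w$. The posterior under $\Pi_2$ will concentrate off $D$, where the prior is flat in $w$.

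*The gain of $\Pi_1$.* Let $\nu$ have density proportional to $e^{-|u|-\ell_1}$. Under $\nu$, the variables $|u|$ and $B|w|$ are independent standard gamma variables with shapes $j$ and $d$. So $\ell_1=O_P(j^{3/4})$ and $\ell_2/j\to-q\eta$ in probability, whence $\nu(D)\to1$. We have $e^{-V}\le e^{-|u|-\ell_1}$, with equality on $D$, and therefore $\Pi_1\le\nu/\nu(D)$. It follows that, under $\Pi_1$,
$$B|w|=d+O_P(j^{3/4}),\qquad E|w|^2\le(1+o(1))\,d^2/B^2.\tag{A.13}$$
Estimate $u$ by $0$ and $w$ by the best constant multiple of $T_w$. This has gain
$$j-\epsilon E|u|^2+d^2/(d+E|w|^2).$$
Since $B^2=o(d)$, we conclude that
$$\liminf_{\epsilon\to0}\mathcal G_\Lambda(\Pi_1)\ge(1+c+o(1))j.\tag{A.14}$$

*The gain of $\Pi_2$.* The $u$ coordinates contribute at most $j$. Standardization leaves the $w$ coordinates unchanged. The $w$ components of $g_1$ and $g_2$ are the respective posterior means of $-\nabla_wV$ and $-\alpha\nabla_wV$, and $|\nabla_wV|=B1_D$ almost everywhere. By Lemma A.1(ii),
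$$\mathcal G_\Lambda(\Pi_2)\le j+2\alpha B^2\,E[\Pi_2(D\mid T)],\qquad T\sim M_1.\tag{A.15}$$

Write $T_u=u_0+\epsilon^{-1/2}Z_u$ and $T_w=w_0+Z_w$, where $(u_0,w_0)\sim\Pi_1$ and $Z_u,Z_w$ are independent standard normal vectors. As $\epsilon\to0$, the likelihood factor $\exp(\epsilon u\cdot T_u-\epsilon|u|^2/2)$ tends to $1$. For $\epsilon\le1$ it is at most $\exp\{(|u_0|+|Z_u|)^2/2\}$. So $\Pi_2(D\mid T)$ converges to the probability of $D$ under the density proportional to $e^{-\alpha V}\phi(T_w-w)$.

Replacing $V$ by $|u|+\ell_2$ raises this unnormalized density on $D$ and leaves it unchanged off $D$. The probability of $D$ can therefore only increase. After the replacement, $u$ and $w$ are independent, $w\sim N_d(T_w,I)$, and $\rho|u|$ is standard gamma with shape $j$, because $\alpha(1+q)=\rho$. Hence
$$\limsup_{\epsilon\to0}E[\Pi_2(D\mid T)]\le P\bigl(\ell_1(w_0+\sqrt2Z)\ge\ell_2(u)\bigr),\tag{A.16}$$
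where $u$ has this law and $Z\sim N_d(0,I)$, with $u$, $w_0$ and $Z$ independent.

Here $\ell_2(u)/j\to q(q-\eta)>c$ in probability. By concavity of the square root and (A.13),
$$\ell_1(w_0+\sqrt2Z)\le B|w_0|-d+\sqrt2B\,\frac{w_0\cdot Z}{|w_0|}+\frac{B|Z|^2}{|w_0|}=cj+o_P(j).$$
So the right side of (A.16) tends to $0$ as $j\to\infty$. Now (A.14) and (A.15) give $e_*(\alpha)\le1/(1+c)$. Letting $c\uparrow q^2$ proves (8). The last two assertions of the theorem follow from (6) and (8). ∎

**Proof of Theorem 4.** Every log-concave density $f$ on $R^k$ satisfies the known bound
$$\int f\log(\sup f/f)\le k.\tag{A.17}$$
Indeed, integrating (A.2) and applying Jensen's inequality gives $k\log s\ge(1-1/s)\int f\log(f(z)/f)$. Let $s\downarrow1$ and take the supremum over $z$.

(i) Put $W=\log(\sup m_2/m_2)\ge0$. By Lemma A.1(i), $0\le\nabla^2W\le I$. Hence
$$0\le W(t-\nabla W(t))\le W(t)-|\nabla W(t)|^2/2 .$$
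So $|g_2|^2\le2W$ and $\operatorname{div}g_2\le0$. By (A.11), $r(\Pi_1,\delta_2)\le k+2\int W\,dM_1$. Taking $\gamma=M_2(m_2\le c)$ in (1) shows that $M_1(m_2\le c)\le M_2(m_2\le c)$ for all $c$. Therefore $\int W\,dM_1\le\int W\,dM_2\le k$, by (A.17).

(ii) By (2), the variable $\log(\sup\pi_2/\pi_2(\theta))$ is stochastically smaller under $\Pi_1$ than under $\Pi_2$. The bound $2k$ follows from (A.12) and (A.17).

For sharpness, take $\Lambda=I$ and $\pi_2\propto\exp(-\sum\lambda_i|\theta_i|)$, with $\lambda_1=\sqrt k$ and $\lambda_i=1/k$ for $i\ge2$. Let $Y_1,\dots,Y_k$ be independent standard exponential variables, and let $\Pi_1$ be the law of the vector $\theta$ defined by
$$\lambda_1\theta_1=Y_1+(1-1/k)\sum_{i\ge2}Y_i,\qquad \lambda_i\theta_i=Y_i/k\quad(i\ge2).$$
This is an invertible linear image of $(Y_i)$, so $\pi_1$ is log-concave. Since $\sum\lambda_i|\theta_i|=\sum Y_i$, the variable $\pi_2(\theta)$ has the same law under both priors. Thus (2) holds.

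For $i\ge2$, the $i$th coordinate of $\delta_2(T)$ differs from $T_i$ by at most $1/k$, so its risk is at least $(1-1/k)^2$. The first coordinate is at most the mean of $N(T_1-\sqrt k,1)$ conditioned to be positive, and hence at most $(T_1-\sqrt k)_++1$. Under $\Pi_1$ we have $\theta_1=\sqrt k+O_P(1)$. The error in the first coordinate is therefore at least $\sqrt k-O_P(1)$. By Fatou's lemma, $\liminf_{k\to\infty}r(\Pi_1,\delta_2)/k\ge2$. ∎
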